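\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\En}{\mathcal{E}}

\title{Energy-Reliability Limits in Nanoscale Formulas with Few Operating Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nanoscale gates fail less often when they receive more energy, but a chip may offer its gates only a few operating points. We study the energy of formulas of independently failing, bounded fan-in \textsc{nand}/\textsc{nor} gates that use at most $q$ operating points and must reach a fixed error probability below $1/2$. Chatterjee and Varshney gave lower bounds for $q=1$ and for unrestricted $q$. We give matching upper and lower bounds in terms of $q$. If a gate of energy $e$ fails with probability $\frac12(1+e)^{-\beta}$, the cheapest function that depends on $n$ inputs costs $\Theta(n(\log^{(q)}n)^{1/\beta})$, where $\log^{(q)}$ is the $q$-fold logarithm. If it fails with probability $\frac12\exp(-c_0e^\beta)$, $\beta\le1$, the cost is $\Theta(n(\log^{(2q)}n)^{1/\beta})$. So linear energy takes $\log^*n-O(1)$ operating points in the first case and half as many in the second. For the first kind of device and each fixed $q$, we show that the conjunction of $n$ inputs costs far more, namely
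\[
\Theta\big(nX^{q-1}\exp((q+1)X)\big),\qquad X=\big((\tfrac{\ln4}{\beta})^{q}\ln n\big)^{1/(q+1)} .
\]
Here each additional operating point saves more than any power of $\log n$. The lower bound comes from a concave potential that couples the signal on a wire to its false-alarm probability.
\end{abstract}

\section{Introduction}
A designer who needs a reliable answer from low-energy devices can pay either for better gates or for more of them. Chatterjee and Varshney \cite{CV} studied this choice for formulas, that is, tree-structured circuits, in two settings. When all gates share one operating point, their lower bound for a function of $n$ inputs is $\Omega(n\ln\ln n)$ if failures decay exponentially with energy, and $\Omega(n(\ln n)^{1/\beta})$ if they decay as a power $\beta$. When each gate may have its own operating point, their bound for balanced trees drops to $\Omega(n)$. The energy allocation behind the second bound uses a new operating point at every level of the tree. It is derived from a necessary condition and is not shown to be reliable.

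Every operating point is a supply level that has to be generated and distributed. We therefore ask what can be done with $q$ of them, when the designer chooses both their values and the formula. The answer shows where the bounds of \cite{CV} are the best possible and where they can be raised substantially.

\subsection{Contributions}
Our results concern formulas with bounded fan-in and a fixed error probability $\delta<1/2$. An input may be read any number of times. We consider the polynomial and stretched exponential devices of \cite{CV}, normalized so that a gate with no energy outputs a fair coin.

We first determine, up to factors independent of $n$ and $q$, the best lower bound that holds for all functions depending on $n$ inputs (Theorem~\ref{thm:floor}). For $q=1$, the order of the bound in \cite{CV} is attained by a multiplexer. Each further operating point applies one more logarithm for polynomial devices, and two more for stretched exponential devices. Linear energy is attainable, but not with any constant number of operating points.

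We then turn to functions of high sensitivity, such as the conjunction and disjunction used as examples in \cite{CV}. Theorem~\ref{thm:menu} is a lower bound for \textsc{nand}/\textsc{nor} formulas with any given list of operating points. For polynomial devices and each fixed $q$, it determines the energy of conjunction up to a constant factor (Theorem~\ref{thm:poly}). With one operating point this energy is
\[
\Theta\Big(n\exp\Big(2\sqrt{(\ln4/\beta)\ln n}\Big)\Big),
\]
and with $q$ points the square root becomes a $(q+1)$st root. The earlier lower bounds that we know exceed $n$ only by powers of $\ln n$. Apart from the constant in the exponent, no function with a noiseless formula of size $n$ is more expensive on these devices (Proposition~\ref{prop:all}). For stretched exponential devices we determine the order of the energy of conjunction when $q\le2$ (Corollary~\ref{cor:exp}).

\subsection{Related Work}
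The noise model is von Neumann's \cite{vN}. Pippenger \cite{Pip}, Feder \cite{Fed}, and Evans and Schulman \cite{ES} showed that a signal decays by a factor $1-\Theta(\epsilon)$ in each $\epsilon$-noisy gate. This is the basis of \cite{CV}, and of our Sec.~\ref{sec:floor}. In a balanced tree the decay is negligible once $\epsilon\ll1/\ln n$, whereas the bound of Sec.~\ref{sec:sens} stays effective until $\epsilon$ is polynomially small in $n$.

A function of sensitivity $s$ needs $\Omega(s\log s)$ gates of constant noise, even with fan-out \cite{DO,PST,GG,RS}. Antoniadis et al.\ \cite{ABNPS} turned this into an energy bound. They and Barcelo et al.\ \cite{BNPS} showed that heterogeneous supply voltages can save logarithmic factors in circuits, for certain relations and for functions with small error bounds. These works compare a single voltage with an unrestricted number of voltages. We know of no earlier bounds that resolve the dependence on that number.

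Our constructions use the series and parallel amplification of Moore and Shannon \cite{MS}. Boppana \cite{Bop} and Dubiner and Zwick \cite{DZ} limited such amplification by induction over \textsc{and}/\textsc{or} trees. Our induction is in the same spirit, but its potential has to account for noise in every gate and for the operating points that a subformula can afford.

\section{Models}
A \emph{formula} is a rooted tree whose leaves carry inputs or constants and whose other nodes are gates of fan-in at most $k$, where $k\ge2$. The lower bounds allow any mixture of \textsc{nand}, \textsc{nor}, \textsc{and}, and \textsc{or} gates. The constructions use only two-input \textsc{nand} gates.

Gate $g$ consumes energy $e_g>0$ and flips its output with probability $\epsilon_g=\chi(e_g)$, independently of the other gates. The \emph{energy-failure function} $\chi$ is a decreasing bijection from $(0,\infty)$ to $(0,\frac12)$. Our two families are
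\begin{align*}
\text{polynomial:}\quad&\chi(e)=\tfrac12(1+e)^{-\beta},&&\beta>0,\\
\text{stretched exponential:}\quad&\chi(e)=\tfrac12\exp(-c_0e^\beta),&&0<\beta\le1,\ c_0>0.
\end{align*}
In \cite{CV} the second family models CMOS for $\beta=1$ and spin devices for $\beta=\frac12$. The letter $e$ always denotes an energy.

\begin{definition}
Fix $0<\delta<\frac12$. A formula is \emph{$\delta$-reliable} for $F$ if on every input it outputs the value of $F$ with probability at least $1-\delta$. Its \emph{energy} is $E=\sum_ge_g$, and its \emph{operating points} are the distinct values of $e_g$. We write $\En_q(F)$ for the infimum of $E$ over $\delta$-reliable formulas for $F$ with at most $q$ operating points.
\end{definition}

The \emph{sensitivity} of $F$ is the maximum, over inputs $z$, of the number of coordinates whose individual flip changes $F(z)$. Implied constants may depend on $k$, $\delta$, and $\chi$. In Sec.~\ref{sec:sens} they may also depend on $q$.

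\section{Preliminaries}
\subsection{Active Gates and Iterated Logarithms}
Define $e_*$ by $1-2\chi(e_*)=1/(16k)$. A gate or an operating point is \emph{active} if its energy is at least $e_*$, and \emph{idle} otherwise. For a formula with $q$ active operating points we write
\begin{equation}\label{eq:menu}
e_1<\dots<e_q,\qquad e_{q+1}=E,\qquad\epsilon_j=\chi(e_j),\qquad\lambda_j=\ln(1/\epsilon_j).
\end{equation}

Let $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\ln\log^{(j)}x\}$. Let $\log^*n$ be the least $j$ with $\log^{(j)}n=1$. Put $d=1$ for polynomial devices and $d=2$ for stretched exponential devices. In both cases
\begin{equation}\label{eq:dev}
e=\Theta\Big(\big(\log^{(d-1)}(1/\chi(e))\big)^{1/\beta}\Big)\qquad\text{for }e\ge e_*.
\end{equation}

\subsection{Signal Decay}
The \emph{weight} of a leaf is the product of $1-2\epsilon_g$ over the gates above it. The weight of a tree is the sum of the weights of its leaves. The first assertion below is the usual decay argument, in the form that uses statistical distance (cf.\ \cite{Pip,Fed}).

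\begin{lemma}\label{lem:decay}
A $\delta$-reliable formula for a function that depends on $n$ inputs has weight at least $(1-2\delta)n$. It can be pruned to a tree with no idle gates and no smaller weight. In particular, it has an active gate if $(1-2\delta)n>1$.
\end{lemma}
\begin{IEEEproof}
Take two input vectors that differ only in coordinate $i$ and give different function values. Let $\sigma_v$ be the absolute difference between the two probabilities that node $v$ outputs $1$. The children of a gate are independent, so $\sigma_g\le(1-2\epsilon_g)\sum_v\sigma_v$, summed over the children of $g$. At the root, $\sigma\ge1-2\delta$. Hence the leaves carrying input $i$ have total weight at least $1-2\delta$. Now sum over $i$.

An idle gate has $1-2\epsilon_g\le1/k$. Replacing its subtree by the heaviest subtree of one of its children therefore does not decrease the weight. Finally, a tree with no gates has weight $1$.
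\end{IEEEproof}

\section{Formulas for Arbitrary Functions}\label{sec:floor}
\subsection{Energy for Given Operating Points}
A formula can afford only a few expensive gates, so a wide gap between operating points forces most signals through many cheap ones.

\begin{lemma}\label{lem:gap}
Consider a $\delta$-reliable formula for a function that depends on $n>1/(1-2\delta)$ inputs. In the notation \eqref{eq:menu}, with $c=(1-2\delta)/(2k)$,
\[
E\ge c\,n\,e_1\,(e_{j+1}/e_1)^{\epsilon_j/k}\qquad\text{for }1\le j\le q.
\]
\end{lemma}
\begin{IEEEproof}
The pruned tree of Lemma~\ref{lem:decay} has at most $kE/e_1$ leaves. Delete its gates of energy above $e_j$. This leaves a forest of at most $1+kE/e_{j+1}\le2kE/e_{j+1}$ trees. For a leaf $\ell$ of the pruned tree, let $D_\ell$ be its depth in this forest. Kraft's inequality gives $\sum_\ell k^{-D_\ell}\le2kE/e_{j+1}$.

Put $\eta=\epsilon_j/k$. Every remaining gate has $1-2\epsilon_g\le1-2\epsilon_j\le k^{-\eta}$. By H\"older's inequality,
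\[
(1-2\delta)n\le\sum_\ell k^{-\eta D_\ell}\le\Big(\frac{kE}{e_1}\Big)^{1-\eta}\Big(\frac{2kE}{e_{j+1}}\Big)^{\eta}\le\frac{2kE}{e_1}\Big(\frac{e_1}{e_{j+1}}\Big)^\eta .
\]
\end{IEEEproof}

\subsection{Minimum Energy for Device Technologies}
\begin{theorem}\label{thm:floor}
For polynomial devices ($d=1$) and stretched exponential devices ($d=2$), and for all $n\ge2$ and $q\ge1$,
\[
\min_F\En_q(F)=\Theta\big(n(\log^{(dq)}n)^{1/\beta}\big),
\]
where $F$ ranges over the functions that depend on all of their $n$ inputs. The constants do not depend on $n$ or $q$. The lower bound holds for arbitrary gates of fan-in at most $k$.
\end{theorem}
\begin{IEEEproof}
We may assume that $n$ is large. For bounded $n$, bounded energy suffices, and the output gate alone needs energy $\chi^{-1}(\delta)$.

\emph{Lower bound.} The claimed bound is nonincreasing in $q$, so suppose that there are exactly $q$ active operating points. By Lemma~\ref{lem:gap} we can write $E=cne_1\exp(R-1)$ with $R\ge1$. The same lemma and \eqref{eq:dev} give
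\begin{equation}\label{eq:step}
\ln e_{j+1}\le\ln e_1+kR/\epsilon_j\le CR/\epsilon_j\qquad(1\le j\le q)
\end{equation}
for a constant $C$. Put $z_j=C'R/\epsilon_j$, where $C'$ is a sufficiently large constant. Since $e_{q+1}=E\ge ce_*n$, we have $z_q\ge\ln n$.

For $x,y\ge1$ we have $\log^{(d)}(xy)\le\log^{(d)}x+\log^{(d)}y$. So for $j<q$, by \eqref{eq:dev} and \eqref{eq:step},
\[
\log^{(d)}z_{j+1}\le\ln(C'R)+\log^{(d)}(1/\epsilon_{j+1})\le\ln(C'R)+O(R/\epsilon_j)\le z_j .
\]
Thus $z_1\ge\log^{(d(q-1)+1)}n$, and
\[
\log^{(dq)}n\le\log^{(d-1)}z_1\le C'R\log^{(d-1)}(1/\epsilon_1)=O(Re_1^\beta).
\]
The bound follows because $\exp(R)R^{-1/\beta}$ is bounded away from zero.

\emph{Upper bound.} Let $A$ be the least integer with $2^A+A\ge n$, so that $2^{A-1}\le n-A\le2^A$. Let $F$ use $A$ address inputs to select one of $2^A$ cells. The first $n-A$ cells hold distinct data inputs, and the rest hold $0$. This function depends on all $n$ inputs.

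Realize $F$ as a complete binary tree of selectors. Each selector computes $(v_0\wedge\bar x)\vee(v_1\wedge x)$, for an address input $x$, with four \textsc{nand} gates. The output is correct whenever the $4A$ gates of the selectors above the addressed cell all work.

Put $y_i=\log^{(d(i-1)+1)}n$. If $y_q<4$, lower $q$ to the largest value with $y_q\ge4$. In that case the new $y_q$ is bounded, and the construction will have energy $O(n)$. We now have $y_i\ge2y_{i+1}$ for $i<q$.

Let $h_i=\lceil(3+3/\beta)y_i\rceil$ for $i\le q$, and let $h_{q+1}=0$. Note that $h_1\ge A$. In the selectors at heights in $(h_{i+1},h_i]$, use failure probability $\delta/(8h_i^2)$ if $i<q$, and $\delta/(8h_q)$ if $i=q$. The error probability is at most $\frac\delta2+\frac\delta2\sum_{i<q}1/h_i\le\delta$.

By \eqref{eq:dev}, the band $i=q$ costs $O(n(\log^{(dq)}n)^{1/\beta})$. A band $i<q$ has at most $2n\cdot2^{-h_{i+1}}$ selectors, each of energy $O(\exp(2y_{i+1}/\beta))$. It therefore costs $O(n\exp(-y_{i+1}))$, and these costs sum to $O(n)$.
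\end{IEEEproof}

\begin{corollary}
For these devices, energy $O(n)$ is attainable for some sequence of functions depending on $n$ inputs if and only if $q\ge\frac1d\log^*n-O(1)$.
\end{corollary}

\section{Formulas for Sensitive Functions}\label{sec:sens}
In a multiplexer only one path matters at a time. In a disjunction at the all-zero input, a false alarm from any subtree matters. False alarms accumulate as subtrees are merged, and suppressing them takes duplication. Duplication cannot bring their probability below the noise of the last gate, so it has to be repeated. We now show that no formula avoids this cost.

\subsection{Energy for Given Operating Points}
In the notation \eqref{eq:menu}, put
\[
r_j=1+\frac{\lambda_j}{4\ln4},\qquad\theta_j=\frac1{5+4r_j}=\frac{\ln4}{\lambda_j+9\ln4}.
\]
The exponents $\theta_j$ will replace the much smaller exponents $\epsilon_j/k$ of Lemma~\ref{lem:gap}.

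Fix a $\delta$-reliable formula for a function $F$ of sensitivity $s>1/(1-2\delta)$, and an input $z$ that attains the sensitivity. By Lemma~\ref{lem:decay} there is an active gate. After complementing the output if necessary, $F(z)=0$. The noise commutes with complementation, so De Morgan's laws move all negations to the leaves without changing any energy. Every gate is now a noisy \textsc{and} or \textsc{or}.

For a wire $v$, let $p_v$ be the probability that it carries $1$ on input $z$. Let $p_{v,i}$ be this probability when coordinate $i$ of $z$ is flipped. Define
\[
\tau_{v,i}=\frac{(p_{v,i}-p_v)_+}{1-p_v},\qquad T_v=\sum_i\tau_{v,i},\qquad\mu_v=\ln\frac1{1-p_v},\qquad a_v=\ln\frac1{p_v},
\]
with $\tau_{v,i}=0$ if $p_v=1$. Thus $T_v$ measures the signal on the wire and $\mu_v$ measures its false alarms. A leaf has $T_v\le1$. We have $\mu_v=m(a_v)$, where $m(a)=-\ln(1-\exp(-a))$. We also write $m_j(a)=m(\min\{a,\lambda_j\})$.

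For a noiseless \textsc{or} of independent wires $l$ with $p_l<1$, we have $1-\tau_i\ge\prod_l(1-\tau_{l,i})$. Hence
\begin{equation}\label{eq:or}
\mu=\sum_l\mu_l,\qquad T\le\sum_lT_l .
\end{equation}

We bound $T_v$ by a function of $\mu_v$ and the energy below $v$. For $j\le q+1$, let $b_j=\ln\frac{e_j}{k+1}-1$. For $j\le q$ and real $u$, let $y_j(u)$ be the point of $[0,r_j]$ nearest to $u-b_j$. Define
\begin{gather*}
B(u)=\max_{j\le q}\Big(4+y_j(u)+\frac{3y_j(u)^2}{r_j}\Big),\qquad H(u)=\int_0^u\frac{dx}{1+B(x)},\\
\Phi(W,\mu)=KW\exp\big(-H(\ln(W/\mu))\big),\qquad K=\max_{j\le q}\frac{k+1}{e_j}\exp\big(H(\ln(e_j/\epsilon_j))\big),
\end{gather*}
for $W,\mu>0$. The choice of $K$ ensures that
\begin{equation}\label{eq:base}
\Phi\Big(\frac{e_j}{k+1},\frac{\epsilon_j}{k+1}\Big)\ge1\qquad(1\le j\le q).
\end{equation}

\begin{lemma}\label{lem:phi}
(i) $\Phi$ is concave, homogeneous of degree one, and nondecreasing in each argument. In particular, it is superadditive.

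(ii) For each $j\le q$ there is a positive subadditive function $f$ on $(0,\infty)$ such that $f(a)/(\exp(a)-1)$ is nonincreasing and
\[
\Phi(W,m_j(a'))\le\Phi\Big(W\frac{f(a)}{f(a')},m_j(a)\Big)\qquad\text{for }W\ge\frac{e_j}{k+1},\ 0<a'\le a .
\]
\end{lemma}
\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

Call a wire \emph{$(j,W)$-bounded} if $0<p<1$, $W\ge e_j/(k+1)$, and $T\le\Phi(W,m_j(a))$. The last condition holds in particular if $T\le\Phi(W,\mu)$.

\begin{lemma}\label{lem:and}
If two independent wires are $(j,W_1)$-bounded and $(j,W_2)$-bounded, then their noiseless \textsc{and} is $(j,W_1+W_2)$-bounded.
\end{lemma}
\begin{IEEEproof}
The output has $a=a_1+a_2$. Choose $w_1,w_2$ with sum $1$ and
\[
\frac{\exp(a_l)-1}{\exp(a)-1}\le w_l\le\frac{f(a_l)}{f(a)}\qquad(l=1,2).
\]
This is possible. The left endpoints sum to at most $1$, and by Lemma~\ref{lem:phi}(ii) both intervals are nonempty and their right endpoints sum to at least $1$.

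For each $i$, the output satisfies
\[
\tau_i\le\frac{\prod_l\big(p_l+\tau_{l,i}(1-p_l)\big)-p_1p_2}{1-p_1p_2}\le w_1\tau_{1,i}+w_2\tau_{2,i}.
\]
Both sides of the second inequality are affine in each $\tau_{l,i}$, so it suffices to check the corners of $[0,1]^2$. There the fraction equals $0$, $1$, or one of the two left endpoints above. Summing over $i$ and using both parts of Lemma~\ref{lem:phi} gives
\[
T\le\sum_lw_l\Phi(W_l,m_j(a_l))\le\sum_lw_l\Phi(W_l/w_l,m_j(a))\le\Phi(W_1+W_2,m_j(a)).
\]
\end{IEEEproof}

Let $E_v$ be the energy of the subtree at $v$, and let $\omega=e_1/(k+1)$.

\begin{lemma}\label{lem:ind}
An active gate $g$ has $T_g\le\Phi(E_g,\mu_g)$. An idle gate $g$ has $T_g\le\Phi(E_g+\omega,\mu_g)$.
\end{lemma}
\begin{IEEEproof}
We use induction on the tree. First let $g$ be active, with energy $e_j$, noise $\epsilon=\epsilon_j$, and noiseless value $Y$. Give each child $l$ the budget $W_l=E_l+e_j/(k+1)$, so that $\sum_lW_l+e_j/(k+1)\le E_g$. By induction, every child that is a gate has $T_l\le\Phi(W_l,\mu_l)$.

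We represent the noise of $g$ by independent coins $\xi_0,\xi_1$. A coin has $T=0$, and so it is $(j,e_j/(k+1))$-bounded.

\emph{Active \textsc{or} gate.} If a child is a leaf with $p_l=1$, then $T_g=0$. Otherwise, represent the output as $(Y\vee\xi_0)\wedge\xi_1$, where $\xi_0$ has mean $\epsilon/(1-\epsilon)$ and $\xi_1$ has mean $1-\epsilon$. Every child has $T_l\le\Phi(W_l,\mu_l+\epsilon/(k+1))$; for leaves this is \eqref{eq:base}. The wire $Y\vee\xi_0$ has $\mu\ge\sum_l\mu_l+\epsilon$. By \eqref{eq:or} and superadditivity, it is $(j,\sum_lW_l)$-bounded. Lemma~\ref{lem:and} now gives $T_g\le\Phi(E_g,m_j(a_g))$. Since $p_g\ge\epsilon$, we have $m_j(a_g)=\mu_g$.

\emph{Active \textsc{and} gate.} If a child is a leaf with $p_l=0$, then at most one coordinate contributes to $T_g$. So $T_g\le1\le\Phi(E_g,\mu_g)$, by \eqref{eq:base} and $\mu_g\ge\epsilon$. Otherwise, drop the children that are leaves. This preserves $p_g$ and does not decrease any $p_{g,i}$.

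Represent the output as $(Y\wedge\xi_1)\vee\xi_0$, where now $\xi_1$ has mean $(1-2\epsilon)/(1-\epsilon)$ and $\xi_0$ has mean $\epsilon$. By repeated use of Lemma~\ref{lem:and}, the wire $Y\wedge\xi_1$ has $T\le\Phi(E_g,\max\{\mu,m(\lambda_j)\})$. By \eqref{eq:or}, $T_g\le T$ and $\mu_g=\mu+m(\lambda_j)$, which proves the claim.

\emph{Idle gate.} Here $\frac14\le p_g\le\frac34$, so $\mu_g\ge\frac14$. As a function of the children's probabilities, $p_g$ has all partial derivatives in $[0,1/(16k)]$. Hence
\[
T_g\le\frac1{4k}\sum_l(1-p_l)T_l .
\]
Each summand is at most $\Phi(E_g+\omega,1)$. For a leaf this follows from \eqref{eq:base} with $j=1$. For a gate it follows by induction, because $\Phi(W,\mu)\le\max\{1,\mu\}\Phi(W,1)$ and $\exp(-\mu)\max\{1,\mu\}\le1$. Therefore $T_g\le\frac14\Phi(E_g+\omega,1)\le\Phi(E_g+\omega,\frac14)$.
\end{IEEEproof}

\begin{theorem}\label{thm:menu}
Let $\chi$ be any energy-failure function. Consider a $\delta$-reliable formula of \textsc{nand}, \textsc{nor}, \textsc{and}, and \textsc{or} gates for a function of sensitivity $s>1/(1-2\delta)$. In the notation \eqref{eq:menu}, there is an index $j_0\le q$ with
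\[
E\ge c\,s\,e_{j_0}\,\frac{\min\{r_q,\,1+\ln(E/e_q)\}}{r_{j_0}}\prod_{j=j_0}^q\Big(\frac{e_{j+1}}{e_j}\Big)^{\theta_j},
\]
where $c>0$ depends only on $k$, $\delta$, and $q$.
\end{theorem}
\begin{IEEEproof}
The output wire has $T\ge(1-2\delta)s$ and $\mu\le1$. Lemma~\ref{lem:ind} gives $(1-2\delta)s\le\Phi(2E,1)\le2\Phi(E,1)$. Let $j_0$ attain the maximum that defines $K$. Then
\begin{equation}\label{eq:root}
E\ge\frac{(1-2\delta)s\,e_{j_0}}{2(k+1)}\exp\big(H(\ln E)-H(\ln(e_{j_0}/\epsilon_{j_0}))\big).
\end{equation}

We estimate the growth of $H$ on two kinds of intervals. On $[b_j+r_j,b_{j+1}+r_j]$ we have $y_j=r_j$, and $y_l\le r_j$ for all $l$. The $l$th term in $B$ is at most $4+4y_l$, so $B=4+4r_j$. Hence $H$ grows by $\theta_j\ln(e_{j+1}/e_j)$ on this interval.

On $[b_{j+1}+r_j,b_{j+1}+r_{j+1}]$, where $j<q$, put $y=u-b_{j+1}$. Then $B\le4+3r_j+y+3y^2/r_{j+1}$, and so
\[
\frac1{1+B}\ge\frac1{5+3r_j+y}-\frac3{r_{j+1}} .
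\]
Hence $H$ grows by at least $\ln(r_{j+1}/(9r_j))-3$. Adding up,
\begin{equation}\label{eq:sum}
H(b_{q+1}+r_q)-H(b_{j_0}+r_{j_0})\ge\sum_{j=j_0}^q\theta_j\ln\frac{e_{j+1}}{e_j}+\ln\frac{r_q}{r_{j_0}}-6q .
\end{equation}

It remains to adjust the endpoints. Beyond $b_{j_0}+r_{j_0}$ we have $H'\le\theta_{j_0}$, so
\[
H(\ln(e_{j_0}/\epsilon_{j_0}))-H(b_{j_0}+r_{j_0})\le\theta_{j_0}\big(\lambda_{j_0}+\ln(k+1)+1\big)=O(1).
\]
Put $D=\ln(E/e_q)$. Since $\ln E\ge b_{q+1}$ and $B\ge4+y_q$,
\[
H(b_{q+1}+r_q)-H(\ln E)\le\int_0^{r_q}\frac{dx}{5+\min\{r_q,D+x\}}\le1+\ln\Big(1+\frac{r_q}{1+D}\Big).
\]
Combine these two estimates with \eqref{eq:root} and \eqref{eq:sum}, and use $r_q/(1+\frac{r_q}{1+D})\ge\frac12\min\{r_q,1+D\}$.
\end{IEEEproof}

\begin{remark}
Take $q=1$ and a fixed noise level $\epsilon$. The number of gates is $E/e_1$, so the formula has $\Omega_\epsilon(s^{1+\theta})$ gates, where $\theta=\ln4/(\ln(1/\epsilon)+9\ln4)$. Signal decay alone gives an exponent $1+O(\epsilon)$.
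\end{remark}

\subsection{Building Blocks}
A two-input \textsc{and} or \textsc{or} can be made from at most three \textsc{nand} gates. We describe constructions for disjunction. Exchanging \textsc{and} with \textsc{or}, and $0$ with $1$, gives those for conjunction.

An \emph{$(N,p,\nu,Z)$-detector} is a formula with $N$ inputs and energy at most $ZN$. It outputs $1$ with probability at most $p$ on the zero input, and it outputs $0$ with probability at most $\nu$ on every other input. A bare input is a $(1,0,0,0)$-detector.

We use three operations, whose new gates have energy $e$ and noise $\epsilon$. \emph{Merging} takes the \textsc{or} of $t$ copies on disjoint inputs. \emph{Confirming} takes the \textsc{and} of $t$ copies on the same inputs. \emph{Repeating} takes the \textsc{or} of two copies on the same inputs. Independence and the union bound give the following new parameters.
\[
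\begin{array}{l|cccc}
&N&p&\nu&Z\\\hline
\text{merge }t&tN&t(p+3\epsilon)&\nu+3t\epsilon&Z+3e/N\\
\text{confirm }t&N&p^t+3t\epsilon&t(\nu+3\epsilon)&t(Z+3e/N)\\
\text{repeat}&N&2p+3\epsilon&\nu^2+3\epsilon&2Z+3e/N
\end{array}
\]

\subsection{Minimum Energy for Device Technologies}
\subsubsection{Polynomial devices}
\begin{theorem}\label{thm:poly}
Let $\chi(e)=\frac12(1+e)^{-\beta}$ and fix $q\ge1$. Put $\kappa=\ln4/\beta$ and $X=(\kappa^q\ln n)^{1/(q+1)}$. If $F$ is the conjunction or disjunction of $n$ inputs, then
\[
\En_q(F)=\Theta\big(nX^{q-1}\exp((q+1)X)\big).
\]
The lower bound holds for every function of sensitivity at least $n$.
\end{theorem}
\begin{IEEEproof}
Let $n$ be large.

\emph{Lower bound.} Apply Theorem~\ref{thm:menu}. Renumber the active operating points from $e_{j_0}$ upward as $e_1<\dots<e_{q'}$, where $q'\le q$, and let $e_{q'+1}=E$. Put $x_j=\ln e_j+C$. For a large enough constant $C$ and all $j\le q'$, we have $x_j\ge1$, $\theta_j\ge\kappa/x_j$, and $r_j=\Theta(x_j)$. Hence
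\begin{equation}\label{eq:amgm}
\ln\frac En\ge x_1+\sum_{j=1}^{q'}\frac{\kappa x_{j+1}}{x_j}+\ln\frac{\min\{x_{q'},1+x_{q'+1}-x_{q'}\}}{x_1}-O(1).
\end{equation}
The logarithm on the right is at least $-\ln x_1\ge-x_1/2$. In particular $E=\Omega(n)$.

We may assume that $\ln(E/n)\le(q+2)X$. Then each of the $q'+1$ terms $x_1$ and $\kappa x_{j+1}/x_j$ is $O(X)$. Their product is $\kappa^{q'}x_{q'+1}\ge\kappa^{q'}(\ln n-O(1))=\Omega(X^{q+1})$. This forces $q'=q$, and it forces each term to be $\Theta(X)$. So $x_j=\Theta(X^j)$, and the logarithm on the right of \eqref{eq:amgm} is $(q-1)\ln X-O(1)$. By the inequality of arithmetic and geometric means, the $q+1$ terms sum to at least $(q+1)X-O(1)$. This proves the lower bound.

\emph{Upper bound.} Define $e_1,\dots,e_{q+1}$ by $\ln e_j=X(X/\kappa)^{j-1}$. The first $q$ of these are the operating points, and here $e_{q+1}=n$. Note that $\lambda_j=\beta\ln e_j+O(1)$. Put $\zeta=\sqrt{\epsilon_1}$ and $t_j=\lfloor\epsilon_j^{-1/2}/23\rfloor$. Call a detector \emph{$j$-clean} if $p\le20\epsilon_j$ and $\nu\le2\zeta$.

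We start from a bare input and proceed in $q$ phases. Phase $j$ uses operating point $e_j$, starts and ends with a $j$-clean detector, and increases $N$ to a value in $[e_{j+1},2e_{j+1}]$.

A \emph{round} of phase $j$ merges $\min\{t_j,\lceil e_{j+1}/N\rceil\}$ copies and then confirms two copies of the result. If $p\le20\epsilon_j$ before the round, then afterwards $p\le(23t_j\epsilon_j)^2+6\epsilon_j\le7\epsilon_j$. The round replaces $\nu$ by at most $2\nu+\zeta$. The number of rounds in the phase is at most
\[
1+\frac{\ln e_{j+1}}{\ln t_j}=1+\frac{2X}{\beta\kappa}\big(1+O(1/X)\big)=\frac X{\ln2}+O(1).
\]
Group the rounds into $O(1)$ batches of at most $\lambda_1/4$ rounds each, and repeat once after each batch. If the detector is $j$-clean before a batch, then $\nu\le3\zeta2^{\lambda_1/4}$ after it. After the repetition,
\[
p\le17\epsilon_j,\qquad\nu\le9\epsilon_1^{1-(\ln2)/2}+3\epsilon_j\le2\zeta .
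\]
So the detector is $j$-clean again.

Between phases $j$ and $j+1$ we perform three operations at operating point $e_{j+1}$. First we confirm $t=\lceil2\lambda_{j+1}/\lambda_j\rceil=O(X)$ copies. Since $20\epsilon_j\le\sqrt{\epsilon_j}$, this gives $p\le4t\epsilon_{j+1}$. Next we confirm two copies, which gives $p\le7\epsilon_{j+1}$ and $\nu=O(X\zeta)$. Finally we repeat. Since $X^2\zeta\to0$, the detector is now $(j+1)$-clean.

Every operation has $e/N\le e_1$. By the table, a round or a repetition at most doubles $Z+12e_1$, and confirming $t\ge2$ copies multiplies it by at most $t$. So each phase contributes a factor $O(\exp X)$, and each of the $q-1$ transitions a factor $O(X)$. Since $e_1=\exp X$, we end with $Z=O(X^{q-1}\exp((q+1)X))$. We also have $n\le N\le2n$ and $p,\nu\le\delta$. Setting the surplus inputs to $0$ completes the construction.
\end{IEEEproof}

\begin{remark}
The proof gives an allocation rule that is optimal up to a constant factor. The \emph{logarithms} of the operating energies form a geometric progression. A new operating point is introduced once the number of inputs to a subformula reaches the energy of one gate at that point.
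\end{remark}

The next result limits any further improvement. It rests on a standard decomposition, which uses Spira's identity \cite{Spira} and appears in similar forms in \cite{IMZ,Tal}. We include a proof in the Appendix. A \emph{De Morgan formula} is a noiseless formula of two-input \textsc{and} and \textsc{or} gates over literals and constants.

\begin{lemma}\label{lem:split}
Let $t,M$ be positive integers. A De Morgan formula with at most $tM$ leaves is equivalent to a binary \textsc{and}/\textsc{or} tree over at most $10t$ De Morgan formulas, each with at most $M$ leaves.
\end{lemma}

\begin{proposition}\label{prop:all}
For polynomial devices and fixed $q$, every function $F$ that has a De Morgan formula with $n$ leaves satisfies $\En_q(F)\le n\exp(O((\ln n)^{1/(q+1)}))$.
\end{proposition}
\begin{IEEEproof}
Use the operating points of the previous construction. Call $(M,p,Z)$ \emph{achievable} if every De Morgan formula with at most $M$ leaves has a noisy realization with error at most $p$ and energy at most $ZM$. The triple $(1,\epsilon_1,e_1)$ is achievable.

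To \emph{amplify} at noise $\epsilon$, feed four copies into $(v_1\wedge v_2)\vee(v_3\wedge v_4)$, which takes three \textsc{nand} gates. This replaces $p$ by $4p^2+3\epsilon$.

In phase $j$ we maintain $p\le4\epsilon_j$. A round applies Lemma~\ref{lem:split} with $t=\min\{\lfloor\epsilon_j^{-1/2}/140\rfloor,\lceil e_{j+1}/M\rceil\}$. This multiplies $M$ by $t$ and gives error at most $70t\epsilon_j\le\sqrt{\epsilon_j}/2$. One amplification then restores $p\le4\epsilon_j$. After $O(X)$ rounds, $M\in[e_{j+1},2e_{j+1}]$.

To enter phase $j+1$, amplify repeatedly at noise $\epsilon_{j+1}$. While $4p^2\ge\epsilon_{j+1}$, each step replaces $16p$ by at most its square. So $O(\ln X)$ steps give $p\le4\epsilon_{j+1}$.

Throughout, the current operating point $e$ satisfies $e/M\le e_1\le Z$. Each round or amplification therefore multiplies $Z$ by at most a constant. At the end, $n\le M\le2n$ and $Z=\exp(O(X))$.
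\end{IEEEproof}

\subsubsection{Stretched exponential devices}
\begin{corollary}\label{cor:exp}
Let $\chi(e)=\frac12\exp(-c_0e^\beta)$ with $0<\beta\le1$. If $F$ is the conjunction or disjunction of $n$ inputs, then
\[
\En_1(F)=\Theta\big(n(\ln n)^{1/\beta}\big),\qquad\En_2(F)=\Theta\big(n\ln n\,(\ln\ln n)^{1/\beta-1}\big).
\]
\end{corollary}
\begin{IEEEproof}
\emph{Upper bounds.} For $q=1$, merge $n$ inputs at noise $\delta/(3n)$. For $q=2$, merge $N=\lceil(\ln n)^{1/\beta}\rceil$ inputs at noise $N^{-4}$, which gives $p,\nu\le N^{-2}$. Then, at noise $n^{-2}$, confirm $t=\lceil\ln n/\ln N\rceil$ copies and merge $\lceil n/N\rceil$ copies of the result. The table gives $p,\nu\to0$ and $Z=O(t(\ln N)^{1/\beta})$.

\emph{Lower bounds.} We may assume that $E\le n^2$. Raise every failure probability below $n^{-3}$ to $n^{-3}$. This saves energy and does not increase the number of operating points. For large $n$ it affects at most $n^2$ gates, so it adds at most $1/n$ to the error. We still have $E=\Omega(n)$ by Theorem~\ref{thm:floor}, so now $D=\ln(E/e_q)\ge\frac12\ln n$.

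Put $\rho=1/\beta-1$. Then $e_j/r_j=\Theta(r_j^\rho)$, $\ln e_j=O(r_j)$, and $\theta_j\ge1/(9r_j)$. We use the fact that $x^\alpha\exp(y/(9x))=\Omega(y^\alpha)$ for fixed $\alpha\ge0$ and all $x,y>0$.

If the product in Theorem~\ref{thm:menu} has one factor, then
\[
E/n=\Omega\big(r_q^\rho\min\{r_q,D\}\exp(D/(9r_q))\big)=\Omega(D^{1/\beta}).
\]
If it has two factors, then
\[
E/n=\Omega\Big(r_1^\rho\exp\Big(\frac{\ln e_2}{9r_1}\Big)\cdot\min\{r_2,D\}\exp\Big(\frac D{9r_2}\Big)\Big).
\]
For $r_2\le\sqrt D$ this exceeds every power of $\ln n$. Otherwise $\ln e_2=\Omega(\ln\ln n)$, and the bound is $\Omega((\ln\ln n)^\rho D)$.
\end{IEEEproof}

For spin devices, a second operating point thus lowers the energy of conjunction from $\Theta(n\ln^2n)$ to $\Theta(n\ln n\ln\ln n)$.

\section{Conclusion and Future Work}
Between uniform gates and freely tuned gates lies an infinite hierarchy. For the cheapest functions it consists of iterated logarithms, and it reaches linear energy at $\Theta(\log^*n)$ operating points. For conjunction on polynomial devices its steps are much larger, and we have found the energy at each fixed step up to a constant factor.

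We have not determined the energy of conjunction for stretched exponential devices with $q\ge3$. The proof of Theorem~\ref{thm:menu} does not cover majority or parity gates. All of our lower bounds use the tree structure, so the corresponding questions for circuits with fan-out and for neural networks are not addressed here.

\begin{thebibliography}{99}
\bibitem{CV} A.~Chatterjee and L.~R. Varshney, ``Energy-reliability limits in nanoscale feedforward neural networks and formulas,'' arXiv:1607.03572.
\bibitem{vN} J.~von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}, Princeton University Press, 1956, pp.~43--98.
\bibitem{Pip} N.~Pippenger, ``Reliable computation by formulas in the presence of noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, 1988.
\bibitem{Fed} T.~Feder, ``Reliable computation by networks in the presence of noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~3, 1989.
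\bibitem{ES} W.~S. Evans and L.~J. Schulman, ``Signal propagation and noisy circuits,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, 1999.
\bibitem{DO} R.~L. Dobrushin and S.~I. Ortyukov, ``Lower bound for the redundancy of self-correcting arrangements of unreliable functional elements,'' \emph{Probl. Inf. Transm.}, vol.~13, no.~1, 1977.
\bibitem{PST} N.~Pippenger, G.~D. Stamoulis, and J.~N. Tsitsiklis, ``On a lower bound for the redundancy of reliable networks with noisy gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~3, 1991.
\bibitem{GG} P.~G\'acs and A.~G\'al, ``Lower bounds for the complexity of reliable Boolean circuits with noisy gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~2, 1994.
\bibitem{RS} R.~Reischuk and B.~Schmeltz, ``Reliable computation with noisy circuits and decision trees: a general $n\log n$ lower bound,'' in \emph{Proc. FOCS}, 1991.
\bibitem{ABNPS} A.~Antoniadis, N.~Barcelo, M.~Nugent, K.~Pruhs, and M.~Scquizzato, ``Energy-efficient circuit design,'' in \emph{Proc. ITCS}, 2014.
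\bibitem{BNPS} N.~Barcelo, M.~Nugent, K.~Pruhs, and M.~Scquizzato, ``The power of heterogeneity in near-threshold computing,'' in \emph{Proc. IGSC}, 2015.
\bibitem{MS} E.~F. Moore and C.~E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, 1956.
\bibitem{Bop} R.~B. Boppana, ``Amplification of probabilistic Boolean formulas,'' in \emph{Proc. FOCS}, 1985.
\bibitem{DZ} M.~Dubiner and U.~Zwick, ``Amplification by read-once formulas,'' \emph{SIAM J. Comput.}, vol.~26, no.~1, 1997.
\bibitem{Spira} P.~M. Spira, ``On time-hardware complexity tradeoffs for Boolean functions,'' in \emph{Proc. 4th Hawaii Int. Conf. Syst. Sci.}, 1971.
\bibitem{IMZ} R.~Impagliazzo, R.~Meka, and D.~Zuckerman, ``Pseudorandomness from shrinkage,'' in \emph{Proc. FOCS}, 2012.
\bibitem{Tal} A.~Tal, ``Shrinkage of De Morgan formulae by spectral techniques,'' in \emph{Proc. FOCS}, 2014.
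\end{thebibliography}

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:phi}]
(i) Write $\Phi(W,\mu)=K\mu\,\phi(W/\mu)$, where $\phi(x)=x\exp(-H(\ln x))$. Homogeneity is clear. With $B$ evaluated at $u=\ln(W/\mu)$,
\begin{equation}\label{eq:elastic}
\frac{\partial\ln\Phi}{\partial\ln W}=\frac B{1+B},\qquad\frac{\partial\ln\Phi}{\partial\ln\mu}=\frac1{1+B},
\end{equation}
which gives monotonicity.

For $y\ge0$ and $r\ge1$ we have $1+6y/r\le4+y+3y^2/r$, because $6y-3y^2\le3$. So the Lipschitz function $B$ satisfies $B'\le B$ almost everywhere. Now $\phi'(\exp u)=\exp(-H(u))B/(1+B)$, and its logarithmic derivative in $u$ is $(B'-B)/(B(1+B))\le0$. Thus $\phi$ is concave, and hence so is its perspective $\Phi$.

(ii) Write $r=r_j$ and $\lambda=\lambda_j$. Define
\[
f(a)=\min\{a/r,\ \exp(a/(4r))\}\quad(0<a\le\lambda),\qquad f(a)=f(\lambda)\quad(a>\lambda).
\]
On $(0,\lambda]$ we have $\exp(a/(4r))\le4$, by the choice of $r$. So $f$ is nondecreasing and $(1/r)$-Lipschitz. Each of the two branches, divided by $\exp(a)-1$, is nonincreasing, and therefore so is $f(a)/(\exp(a)-1)$.

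For subadditivity, first let $a=a_1+a_2\le\lambda$. If $f(a_l)=a_l/r$ for some $l$, use the Lipschitz bound. Otherwise
\[
f(a_1)+f(a_2)\ge2\exp(a/(8r))\ge\exp(a/(4r))\ge f(a).
\]
This step is the source of the constant $\ln4$. If $a_1+a_2>\lambda$, scale $a_1$ and $a_2$ down until their sum is $\lambda$, and use monotonicity.

For the remaining inequality we may assume that $a\le\lambda$, since $f$ and $m_j$ are constant beyond $\lambda$. We show that $x\mapsto\Phi(Wf(x)/f(a'),m(x))$ is nondecreasing on $[a',a]$. Since $m(x)\ge\exp(-x)$,
\[
-\frac{m'(x)}{m(x)}=\frac1{(\exp(x)-1)m(x)}\le1+\frac1x .
\]
By \eqref{eq:elastic}, it suffices to show that for almost every $x$,
\[
B(u)\frac{f'(x)}{f(x)}\ge1+\frac1x,\qquad\text{where }u=\ln\frac{Wf(x)}{f(a')m(x)} .
\]
If $x\le1$, then $f'/f=1/x$ and $B\ge4$. If $x>1$, then $m(x)\le\exp(1-x)$, so $u\ge b_j+x$ and $y_j(u)\ge\min\{x,r\}$. For $1<x\le r$ this gives $B\ge4+x$, while $f'/f=1/x$. For $x>r$ it gives $B\ge4+4r$. In that case $f'/f\ge1/(4r)$ on both branches, because the linear branch is used only where $x\le4r$. Hence $Bf'/f\ge1+1/r\ge1+1/x$.
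\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:split}]
Call a node \emph{heavy} if it has more than $M$ leaves below it. We may assume that the root is heavy. Fewer than $t$ heavy nodes have no heavy child, so fewer than $t$ have two heavy children. The other heavy nodes form fewer than $2t$ chains. Each node of a chain has a side formula with at most $M$ leaves.

Cut each chain greedily into segments whose side formulas have at most $M$ leaves in total. Two consecutive segments of a chain together have more than $M$ such leaves. So there are at most $2t+2t$ segments.

A segment computes a monotone function of the wire $v$ that enters it from below. It therefore equals $F_0\vee(v\wedge F_1)$, where $F_b$ is the segment with $v$ set to $b$. After the constant is eliminated, $F_b$ has at most $M$ leaves. Replace every segment in this way. The result is a binary \textsc{and}/\textsc{or} tree over two small formulas for each segment and two for each heavy node with no heavy child. That makes at most $10t$ formulas.
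\end{IEEEproof}

\end{document}
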